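# Rigidity of fixed-batch optimizers for variational Monte Carlo, pre-training and excited states

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the update rules that can converge, at a fixed batch size, to the variational minimum of a neural network wave function. For both energy minimization and scale-invariant pre-training, a rule has zero mean at all minimizers if and only if it has a leave-two-out form: each pair of samples contributes one explicit term, multiplied by a matrix computed from the other samples. Directional unbiasedness, with a matrix in place of a scalar, is therefore necessary, and no such rule can damp outliers. The classification leads to a diagonal reweighting of stochastic reconfiguration that uses ordinary Born samples and converges with no error floor, even when the gradient has infinite variance. For $K$ states, we determine which functions of the energies have a directionally unbiased estimator, and the exact smallest batch size. It is $2K$ for the total energy, while no batch size suffices for an individual energy.

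## 1 Introduction

The ground state of a many-electron system minimizes the Rayleigh quotient of its Hamiltonian. Variational Monte Carlo (VMC) minimizes this quotient over a parameterized family of wave functions, now often a neural network [2, 3]. Neither the integrals nor the norm of the wave function can be computed, so each step is formed from a batch of sampled configurations. The batch size is usually set by the hardware and stays fixed while the number of steps grows.

Abrahamsen, Ding, Goldshlager and Lin [1] proved that stochastic gradient descent converges in this regime, both for the energy and for a scale-invariant pre-training loss. For the latter they introduced *directionally unbiased* estimators, whose mean is a positive multiple of the gradient. They closed with two directions for future work: the more efficient optimizers used in practice, and the extension to Grassmann manifolds and excited states.

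Practical optimizers precondition, clip and normalize using the current batch. Instead of analyzing them one at a time, we ask which functions of a batch can converge to the right answer at all. We obtain three results.

1. **A classification (Theorems 4.1 and 4.2).** For every batch size and number of parameters, we find all rules whose mean vanishes at minimizers. Every other continuous rule stays away from the minimum on some system satisfying the conditions of [1].
2. **A convergent form of stochastic reconfiguration (Theorem 4.6).** Dividing each residual by a diagonal entry of the inverse kernel matrix puts the method into the required form. It then converges at a fixed batch size, assuming only a gradient moment of some order $p>1$.
3. **The exact batch size for excited states (Theorem 4.9).** For an analytic function $f$ of $K$ energies, the smallest batch that admits a directionally unbiased estimator is $K\nu(f)$. Here $\nu(f)\in\{2,3,\dots,\infty\}$ is a degree that can be read off from $\nabla f$.

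The impossibility statements concern rules that use a fixed number of samples and no other memory. They do not cover growing batches or running averages over the whole history.

### 1.1 Related works

Convergence of plain VMC was proved in [1], and with Markov chain sampling in [4]. Nodes make the estimators heavy-tailed [5]. Grohs and Nobile [6] showed that for Slater–Jastrow wave functions the gradient generically has no moment of order $3/2$. They also proved convergence of a clipped method whose batch size grows with the required accuracy. Blurred sampling [7] removes the heavy tails by evaluating the wave function at displaced configurations, which lies outside our setting.

#### 1.1.1 Stochastic reconfiguration

Stochastic reconfiguration (SR) [8] is often run in its sample-space form, MinSR [9], or with momentum, as SPRING [10]. Wang and Liu [11] prove convergence under fourth-moment bounds, up to a term $O(1/n)$ in the squared gradient, where $n$ is the batch size. They give numerical evidence that a floor is intrinsic. Bias from estimating the preconditioner and the gradient on one batch is also known in other settings [12, 13].

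Two remedies are known. One uses an independent batch for the preconditioner. The other, due to Goldshlager, Hu and Lin [14], uses squared volume sampling, which they propose as a theoretical proxy and not as a practical sampler. Both fall under Theorem 4.1. Our remedy keeps a single batch of independent samples. Its leave-one-out device is the one behind jackknife instrumental variables [15].

#### 1.1.2 Unbiased estimation

The correspondence between unbiased estimators and polynomials in the sampling distribution goes back to Halmos [16]. Hoeffding [17] described the symmetric unbiased estimators of zero under linear moment constraints, and Fisher [18] considered generalized moment constraints. Our Lemma A.2 is a result of this type for a rank constraint. The outlier argument in Corollary 4.3 follows Bahadur and Savage [19]. Algebraic lower bounds on the number of observations also appear in property elicitation [20].

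#### 1.1.3 Excited states

Spectral inference networks [21] treat the bias of subspace objectives with running averages. The methods of [22, 23] sample from a determinant of $K$ wave functions, so that two walkers contain $2K$ configurations. We show that this number is optimal. We are not aware of an earlier lower bound or classification for these objectives.

## 2 Variational Monte Carlo

Let $H$ be a symmetric operator on real square-integrable functions on a configuration space $\Omega$. Let $\psi_\theta$, $\theta\in\mathbb R^d$, be a smooth family in its domain, with $\psi_\theta\ne0$ almost everywhere.

**Problem 2.1 (Energy minimization).** Minimize $L(\theta)=\langle\psi_\theta,H\psi_\theta\rangle/\|\psi_\theta\|^2$. We receive independent samples $X\sim\psi_\theta^2/\|\psi_\theta\|^2$ and observe
$$e=\frac{H\psi_\theta(X)}{\psi_\theta(X)},\qquad o=\frac{\nabla_\theta\psi_\theta(X)}{\psi_\theta(X)}.$$

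The gradient is $\nabla L=2\operatorname{Cov}(e,o)$ [1]. Write $S=\operatorname{Cov}(o)$. With hats denoting sample covariances, the SR update with damping $\lambda>0$ is
$$G_{\rm SR}=2(\hat S+\lambda I)^{-1}\widehat{\operatorname{Cov}}(e,o).\tag{1}$$

### 2.1 Excited states

Now let $H$ be symmetric on $L^2(\rho)$, where $\rho$ is a probability measure. Any positive sampling density can be put in this form by dividing the wave functions by its square root. For linearly independent functions $\Psi_\theta=(\psi^1_\theta,\dots,\psi^K_\theta)^T$, set
$$\mathsf S=\mathbb E_\rho[\Psi\Psi^T],\qquad \mathsf H=\mathbb E_\rho[\Psi(H\Psi)^T].$$
The eigenvalues $E_1\le\dots\le E_K$ of $\mathsf S^{-1}\mathsf H$ are the variational energies. They depend only on the span of the $K$ functions, which is a point of a Grassmann manifold.

**Problem 2.2 (Excited states).** Minimize $L(\theta)=f(E_1,\dots,E_K)$. We receive independent samples $X\sim\rho$ and observe $\Psi_\theta(X)$, $H\Psi_\theta(X)$ and $\nabla_\theta\Psi_\theta(X)$.

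## 3 Supervised Pre-training

**Problem 3.1 (Scale-invariant pre-training [1]).** Given a target $\varphi$, minimize $L(\theta)=-\langle\varphi,\psi_\theta\rangle_\rho/\|\psi_\theta\|_\rho$. We receive independent samples $X\sim\rho$ and observe $\psi_\theta(X)$, $\varphi(X)$ and $\nabla_\theta\psi_\theta(X)$.

We call the data observed at one sample a *record*. To treat Problems 2.1 and 3.1 together, we write a record as $z=(u,v,w)\in\mathbb R\times\mathbb R\times\mathbb R^d$.

- In Problem 2.1, $z=(1,e,o)$, and the record space is $\mathsf Z=\{u=1\}$.
- In Problem 3.1, $z=(\psi_\theta,\varphi,\nabla_\theta\psi_\theta)(X)$, and the record space is $\mathsf Z=\{u\ne0\}$.

Put $\tilde w=(u,w)\in\mathbb R^{d+1}$, indexed by $0,\dots,d$, and
$$\alpha=\mathbb E[u\tilde w],\qquad\beta=\mathbb E[v\tilde w].$$
In Problem 2.1, $\partial_aL=2(\alpha_0\beta_a-\alpha_a\beta_0)$. In Problem 3.1, $\partial_aL=-\alpha_0^{-3/2}(\alpha_0\beta_a-\alpha_a\beta_0)$. In both cases $\nabla L=0$ exactly when $\beta$ is a multiple of $\alpha$.

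Write $(x\wedge y)_{ab}=x_ay_b-x_by_a$ for $a<b$. The basic two-sample quantity is
$$\Delta(z,z')=(uv'-vu')\;\tilde w\wedge\tilde w'.$$
It is symmetric in $z,z'$, and for independent records
$$\mathbb E\,\Delta(z,z')=2\,\alpha\wedge\beta.\tag{2}$$
Up to scalar factors, both estimators of [1] are the average of $(\Delta_{0a})_{a=1}^d$ over all pairs of samples.

### 3.1 Update rules and directional unbiasedness

A *rule with batch size $n$* is any function $G(z_1,\dots,z_n)\in\mathbb R^d$. The same function is used for every problem with $d$ parameters. It defines the iteration
$$\theta_{m+1}=\theta_m-\eta_mG(z^m_1,\dots,z^m_n),\tag{3}$$
where the records are drawn independently at $\theta_m$. We call the rule

- *consistent* if $\mathbb EG=0$ whenever $\nabla L=0$;
- *faithful* if $\mathbb EG=0$ exactly when $\nabla L=0$;
- *directionally unbiased* if $\mathbb EG=c\nabla L$, where $c>0$ may depend on the problem and on $\theta$.

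Each property implies the preceding one. We require them only for finite $\Omega$, which avoids integrability questions and strengthens the necessity results.

**Remark 3.2.** Averaging a rule over permutations of the batch, or over internal randomness, preserves its mean. It therefore suffices to classify symmetric rules. Drawing the batch with an extra weight $\varpi(z_1,\dots,z_n)$ gives the mean of the rule $\varpi G$, up to a positive factor. Thus volume sampling and determinantal sampling are included.

## 4 Theoretical results

### 4.1 Classification of consistent rules

**Theorem 4.1.** *A symmetric rule $G$ for Problem 2.1 or Problem 3.1 is consistent if and only if*
$$G(z_1,\dots,z_n)=\sum_{i<j}B\big((z_l)_{l\ne i,j}\big)\,\Delta(z_i,z_j)\tag{4}$$
*for a symmetric function $B$ of $n-2$ records, with values in the linear maps $\Lambda^2\mathbb R^{d+1}\to\mathbb R^d$. If $G$ is continuous or Borel, then $B$ can be chosen likewise. For $n=1$ the only consistent rule is zero.*

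No smoothness, growth bound or linearity of $G$ is assumed. The proof is in Appendix A. The next theorem shows that (4) is necessary for convergence.

**Theorem 4.2.** *Let $G$ be continuous, symmetric and not of the form (4). Then there are a constant $c>0$ and a problem on a finite space, with a unique nondegenerate global minimizer, for which the following holds. For every $\theta_0$ and all step sizes $\eta_m>0$ with $\eta_m\to0$ and $\sum\eta_m=\infty$, the iterates (3) satisfy*
$$\liminf_{M\to\infty}\frac{\sum_{m\le M}\eta_m\,(L(\theta_m)-\min L)}{\sum_{m\le M}\eta_m}\ge c\qquad\text{almost surely}.$$
*The problem satisfies the value, gradient and Hessian bounds assumed in [1].*

For energy minimization, one may use a Schrödinger operator on a circle instead of a finite system. Appendix B proves this, together with the theorem and the following corollary.

**Corollary 4.3.** *In (i) and (ii), let $G$ have the form (4), and consider any problem in which the records are square-integrable and $B$ is integrable.*

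*(i) The mean is $\mathbb EG=P\nabla L$, where $P$ is a matrix determined by $\mathbb EB$ and $\alpha$.*

*(ii) At a stationary point of Problem 2.1, let $\xi=2(e-\mathbb Ee)(o-\mathbb Eo)$. Then, for every $p\ge1$,*
$$\mathbb E|G|^2\ge\frac1n\mathbb E|P\xi|^2,\qquad \mathbb E|G|^p\ge\frac1{n^p}\mathbb E|P\xi|^p.$$

*(iii) Let $G$ be a nonzero symmetric rule for Problem 2.1 that damps outliers, in the following sense: for each $j\ge1$, if $j$ arguments equal $z$ and the others are fixed, then $|G|/|z|^{2j}\to0$ as $|z|\to\infty$. Then $G$ is not consistent.*

*(iv) The pre-training estimator of [1] is not consistent when its norm is estimated from the same batch, for any $n\ge2$.*

By (ii), a consistent rule with invertible $P$ inherits the heavy tails caused by nodes. Part (iii) applies to SR, since $|G_{\rm SR}|^2\le\widehat{\operatorname{Var}}(e)/\lambda$. It also applies to clipping local energies to an interval of fixed length, to clipping per-sample gradients, and to bounding the norm of $G$. Each of these fails in the sense of Theorem 4.2 at every fixed batch size. Part (iv) concerns the shortcut mentioned in [1, Remark 4.6].

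### 4.2 Convergence result for stochastic reconfiguration

Theorem 4.1 shows how to repair SR: the matrix applied to a pair of samples must be computed without that pair. Let $n=2k$ with $k\ge2$, and form the differences
$$y_i=\frac{o_{2i-1}-o_{2i}}{\sqrt2},\qquad r_i=\frac{e_{2i-1}-e_{2i}}{\sqrt2}.$$
Then $\mathbb E[y_iy_i^T]=S$ and $\mathbb E[2r_iy_i]=\nabla L$. Define
$$G=\frac2k\sum_{i=1}^k\Big(\frac1{k-1}\sum_{j\ne i}y_jy_j^T+\lambda I\Big)^{-1}y_ir_i.\tag{5}$$
Although (5) contains $k$ different inverses, one $k\times k$ inversion suffices.

**Lemma 4.4.** *Let $Y$ have rows $y_i^T$, and let $W=(YY^T+(k-1)\lambda I)^{-1}$. Then*
$$G=2Y^TW\tilde r,\qquad \tilde r_i=\frac{r_i}{k\lambda W_{ii}}.$$
*Moreover, $\mathbb EG=P\nabla L$ for a symmetric matrix $P\succeq(S+\lambda I)^{-1}$.*

MinSR applied to the differences is $2Y^TWr$. The only change is a diagonal reweighting, and the cost remains $O(n^2d+n^3)$.

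> **Algorithm 1: Leave-out stochastic reconfiguration**
>
> 1. **Input:** initial parameter $\theta_0$; damping $\lambda$; step sizes $\eta_m$; batch size $n=2k$; number of iterations $M$.
> 2. For $m=0,\dots,M-1$:
>    - Draw $n$ independent Born samples at $\theta_m$, and form $Y$ and $r$.
>    - Set $W\gets(YY^T+(k-1)\lambda I)^{-1}$ and $\tilde r_i\gets r_i/(k\lambda W_{ii})$.
>    - Set $\theta_{m+1}\gets\theta_m-2\eta_mY^TW\tilde r$.
> 3. **Output:** the iterates $\theta_m$.

We work in the natural metric. Put $A=S+\lambda I$, $|x|_\theta^2=x^TAx$ and $|x|_{\theta,*}^2=x^TA^{-1}x$.

**Condition 4.5.** There are $p\in(1,2]$ and $R,\Gamma,\sigma,\tau>0$ such that the following hold for all $\theta$.

- (Value bound) $\sup L-\inf L\le R$.
- (Smoothness bound) $L(\theta+x)\le L(\theta)+\nabla L(\theta)\cdot x+\frac\Gamma2|x|_\theta^2$ for all $x$.
- (Moment bound) $\mathbb E|2r_1y_1-\nabla L|_{\theta,*}^p\le\sigma^p$.
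- (Preconditioner bound) $\mathbb E\|T\|^3\le\tau^3$, where
$$T=A^{1/2}\Big(\frac1{k-1}\sum_{j=3}^ky_jy_j^T+\lambda I\Big)^{-1}A^{1/2}.$$

The last bound holds at every batch size with $\tau=\sup_\theta(1+\|S\|/\lambda)$. The hypotheses of [1] give bounded energy, a Lipschitz gradient, and fourth moments of $e$ and $o$. They therefore imply Condition 4.5 with $p=2$. Smaller values of $p$ cover the moment ranges found in [6] for wave functions with nodes.

**Theorem 4.6.** *Under Condition 4.5, if $\eta_m\le1/(24\Gamma\tau^2)$ for all $m$, then Algorithm 1 satisfies*
$$\sum_{m<M}\eta_m\,\mathbb E|\nabla L(\theta_m)|^2_{\theta_m,*}\le2R+\frac{48\,\Gamma^{p/2}R^{1-p/2}\tau^{2p-1}\sigma^p}{k^{p-1}}\sum_{m<M}\eta_m^p.$$

Once the batch exceeds an effective dimension, which may be far below $d$, the constant $\tau$ is absolute.

**Lemma 4.7.** *Let $\hat y=A^{-1/2}y_1$ and $\kappa=1+\|S\|/\lambda$. Suppose that $\mathbb E[\hat y\hat y^T\mathbf 1_{|\hat y|^2>D}]\preceq I/4$ and*
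$$k\ge2+11(D+1)\log(3d\kappa^3).$$
*Then $\mathbb E\|T\|^3\le27$. If for some $q>2$ we have $\|x\cdot\hat y\|_{L^q}\le C_q|x|$ for all $x$, one may take $D=(2C_q)^{2q/(q-2)}\operatorname{tr}(SA^{-1})$.*

The proofs are in Appendix C. Substituting step sizes into Theorem 4.6 gives the following rates.

**Corollary 4.8.** *Under Condition 4.5:*

- *If $\eta_m\le1/(24\Gamma\tau^2)$, $\eta_m\to0$ and $\sum\eta_m=\infty$, then $\min_{m<M}\mathbb E|\nabla L(\theta_m)|_{\theta_m,*}\to0$.*
- *If $\eta_m=\min\{1/(24\Gamma\tau^2),\,n^{1-1/p}M^{-1/p}\}$, then*
$$\min_{m<M}\mathbb E|\nabla L(\theta_m)|_{\theta_m,*}=O\big(M^{-1/2}+(nM)^{-(p-1)/(2p)}\big),$$
*with a constant depending only on $R,\Gamma,\sigma,\tau$.*

For $p=2$ this is the rate of [1], now in the natural metric and without the floor in [11]. For $p<2$, the clipped method of [6] has a better exponent in the total number of samples, but its guarantee requires a growing batch.

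### 4.3 The exact batch size for excited states

Let $U$ be a connected open subset of $\{E_1<\dots<E_K\}$. Let $f$ be real-analytic on $U$, with $\nabla f\neq0$ everywhere. We apply the definitions of Section 3.1 at parameters whose energies lie in $U$.

Define $\nu(f)$ as the smallest integer $\nu$ for which some polynomial map $Q:\mathbb R^K\to\mathbb R^K$ has these properties:

1. $Q(E)$ is a positive multiple of $\nabla f(E)$ for each $E\in U$.
2. $Q(\Pi E)=\Pi Q(E)$ for every permutation matrix $\Pi$.
3. $Q_j$ has degree at most $\nu-2$ in $E_j$, and degree at most $\nu$ in each other variable.

If there is no such map, set $\nu(f)=\infty$.

**Theorem 4.9.** *For Problem 2.2 the following hold.*

*(a) If $\nu(f)<\infty$, there is a directionally unbiased rule with batch size $K\nu(f)$. No faithful rule has a smaller batch size.*

*(b) If $\nu(f)=\infty$ and $d\ge2$, no directionally unbiased rule exists at any batch size.*

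*(c) For every $f$, a faithful rule needs at least $2K$ samples.*

*(d) If $f=\sum_jc_jE_j$, with nonnegative weights that are not all equal, no faithful rule exists at any batch size.*

The proof is in Appendix D.

## 5 Examples

**Two samples.** For $n=2$, the matrix $B$ in (4) is constant. Suppose a consistent energy rule is unchanged when $\psi_\theta$ is multiplied by a function of $\theta$, that is, under $o\mapsto o+c$. Then its term in $o\wedge o'$ must vanish, so $G=P(e-e')(o-o')$. The two-sample estimator of [1] is thus unique among such rules, up to a fixed matrix.

**Volume sampling.** In the notation of Lemma 4.4, weighting the batch by $\det W^{-1}$ turns MinSR into
$$2\sum_i\big(W_{ii}\det W^{-1}\big)\,\frac{Y^TW\mathbf e_i}{W_{ii}}\,r_i.$$
The factor in parentheses is a principal minor of $W^{-1}$ and does not involve the $i$th pair. The remaining factor is proportional to the $i$th term of (5). Volume sampling is therefore a leave-out rule, and Algorithm 1 results from dropping the minors.

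**Excited states.** For $K\ge2$, Theorem 4.9 gives the following values.

| Objective | $Q_j$ | Smallest batch |
|---|---|---|
| $\sum_jE_j$ | $1$ | $2K$ |
| $\sum_j\log(E_j-c)$, with $E_1>c$ | $\prod_{l\ne j}(E_l-c)$ | $2K$ |
| $\sum_jE_j^r$, with $r\ge1$ an integer | $E_j^{r-1}$ | $(r+1)K$ |
| $E_2-E_1$, with $K=2$ | $E_j-E_{3-j}$ | $6$ |
| A single energy $E_j$ | none | none |

In the third row, the $E_j^{r-1}$ are coprime, so every admissible $Q$ is a polynomial multiple of the one shown. In the fourth row, $Q_1=-Q_2$ must be antisymmetric, so it depends on $E_1$.

## 6 Conclusion

At a fixed batch size, the estimators of [1] are close to the only possible ones. Every consistent rule is built from the two-sample term $\Delta$, and all remaining freedom lies in a matrix computed from the other samples. This freedom suffices for a convergent natural gradient method, but not for removing the heavy tails caused by nodes. For excited states, gauge invariance forces the smallest batch size to be a multiple of the number of states.

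Our convergence result concerns stationary points and independent samples, and we have not tested Algorithm 1 numerically. It remains open how the classification changes for optimizers with memory.

## Appendix A. Proof of Theorem 4.1

Let $\mathcal M$ be the space of finitely supported signed measures on $\mathsf Z$. Define
$$\Phi(z)=(u\tilde w,v\tilde w),\qquad \mathfrak m(\mu)=\int\Phi\,d\mu=(\alpha,\beta),\qquad h(\mu)=\int G\,d\mu^{\otimes n}.$$
The function $h$ is a homogeneous polynomial of degree $n$ on $\mathcal M$. By polarization, it determines the symmetric kernel $G$.

Call a probability measure $\mu\in\mathcal M$ *regular* if $\beta=c\alpha$ for some $c>0$, and $\tilde w_0,\dots,\tilde w_d$ are linearly independent in $L^2(\mu)$. We first show that regular measures occur at minimizers.

**Lemma A.1.** *Every regular $\mu$ is the law of the record at $\theta=0$ in a finite problem satisfying*
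$$L(\theta)-L(0)\ge c_0\min(|\theta|^2,1)\tag{6}$$
*for some $c_0>0$. The records for all $\theta$ lie in one compact subset of $\mathsf Z$, and the bounds assumed in [1] hold.*

*Proof.* Take $\Omega=\operatorname{supp}\mu$ and $t(\theta)=\epsilon\tanh(\theta/\epsilon)$, applied coordinatewise. Choose $\epsilon$ so small that $|t\cdot w|\le|u|/2$ on $\Omega$. The wave functions below are then bounded away from zero and have bounded derivatives. This gives the last sentence of the lemma. For (6), it suffices to bound $L(\theta)-L(0)$ below by a positive multiple of $|t|^2$.

For Problem 2.1, use counting measure and set
$$\psi_\theta=\sqrt\mu\,(1+t\cdot o),\qquad H=\operatorname{diag}(e)+\gamma(I-\psi_0\psi_0^T),\qquad\gamma=1+\max|e-c|.$$
The record at $0$ has law $\mu$, and $L(0)=\mathbb E_\mu e=c$. The component of $\psi_\theta$ orthogonal to $\psi_0$ is $\chi=\sqrt\mu\;t\cdot(o-\mathbb E_\mu o)$. Since $\operatorname{Cov}_\mu(e,o)=0$,
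$$\langle\psi_\theta,(H-c)\psi_\theta\rangle=\langle\chi,(e-c+\gamma)\chi\rangle\ge\|\chi\|^2=t^T\operatorname{Cov}_\mu(o)\,t.$$
The covariance is positive definite by regularity, and $\|\psi_\theta\|$ is bounded.

For Problem 3.1, set $\rho=\mu$, $\varphi=v$ and $\psi_\theta=u+t\cdot w$. The relation $\beta=c\alpha$ gives $\langle\varphi,\psi_\theta\rangle=c\langle u,\psi_\theta\rangle$. Therefore
$$L(\theta)-L(0)=c\|u\|\big(1-\cos\angle(u,\psi_\theta)\big)\ge\frac{c\|u\|}{2}\,\frac{\operatorname{dist}(t\cdot w,\mathbb Ru)^2}{\|\psi_\theta\|^2}.$$
Linear independence completes the proof. ∎

**Lemma A.2.** *If $h$ vanishes at every regular measure, then $G$ has the form (4), with $B$ continuous or Borel if $G$ is.*

*Proof.* The $2d+2$ components of $\Phi$ are linearly independent functions on $\mathsf Z$. Choose a set $F_0$ of $2d+2$ records whose images under $\Phi$ form a basis. Let $s:\mathbb R^{2d+2}\to\mathcal M$ be the linear right inverse of $\mathfrak m$ with values supported on $F_0$. Put $\pi=I-s\mathfrak m$, so that $\pi\mu\in\ker\mathfrak m$.

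*Step 1: removing positivity.* We claim that
$$h\big(s(\alpha,c\alpha)+\zeta\big)=0\quad\text{for all }\alpha\in\mathbb R^{d+1},\ c\in\mathbb R,\ \zeta\in\ker\mathfrak m.\tag{7}$$
Given $\zeta$, choose a finite set $F\supset F_0\cup\operatorname{supp}\zeta$ that is invariant under the reflection $(u,v,w)\mapsto(u,2u-v,w)$. The uniform measure $\mu_0$ on $F$ has $\beta=\alpha$. It is regular, because a linear relation among the $\tilde w_a$ on $F_0$ would give one among the components of $\Phi$ there.

Restrict $\zeta$ to measures supported on $F$. The left side of (7) is then a polynomial in finitely many variables $(\alpha,c,\zeta)$. Near the point representing $\mu_0$, the argument of $h$ is a positive multiple of a regular measure. The polynomial thus vanishes on an open set, and hence identically.

*Step 2: division by the minors.* For $x=(\alpha,\beta)$, expand
$$h(s(x)+\zeta)=\sum_{|\iota|\le n}x^\iota h_\iota(\zeta),$$
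where $h_\iota$ is homogeneous of degree $n-|\iota|$. Call the monomials $\alpha^I\beta^J$ and $\alpha^{I'}\beta^{J'}$ equivalent if $I+J=I'+J'$ and $|J|=|J'|$. Choose a representative $x^{\iota^*}$ of each class.

Equivalent monomials are connected by exchanges $\alpha_a\beta_b\leftrightarrow\alpha_b\beta_a$. Hence
$$x^\iota-x^{\iota^*}=\sum_{a<b}C_{\iota,ab}(x)\,(\alpha\wedge\beta)_{ab},$$
where $C_{\iota,ab}$ is homogeneous of degree $|\iota|-2$, and is zero if $|\iota|<2$.

Under the substitution $\beta=c\alpha$, distinct classes become distinct monomials $c^{|J|}\alpha^{I+J}$. By (7), the coefficients $h_\iota(\zeta)$ therefore sum to zero within each class. Writing $\mu=s(\mathfrak m\mu)+\pi\mu$, we obtain
$$h(\mu)=\sum_{a<b}h^{ab}(\mu)\,(\alpha\wedge\beta)_{ab},\qquad h^{ab}(\mu)=\sum_\iota C_{\iota,ab}(\mathfrak m\mu)\,h_\iota(\pi\mu).$$
For $n=1$ this gives $h=0$.

*Step 3: returning to kernels.* Each $h^{ab}$ is the diagonal of a multilinear map in $n-2$ measures. Symmetrize that map and evaluate it at point masses. This gives a symmetric kernel $B_{ab}$ with
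$$h^{ab}(\mu)=n(n-1)\int B_{ab}\,d\mu^{\otimes(n-2)}.$$
Since $\pi\delta_z=\delta_z-s(\Phi(z))$, this kernel is a finite sum of polynomials times values of $G$ with some arguments fixed in $F_0$. It inherits continuity or measurability from $G$.

By (2), the two sides of (4) have the same polynomial $h$. Both are symmetric, so they are equal. ∎

*Proof of Theorem 4.1.* If (4) holds, independence and (2) give
$$\mathbb EG=n(n-1)\,(\mathbb EB)\,(\alpha\wedge\beta),\tag{8}$$
which vanishes at stationary points. Conversely, a consistent rule has $h(\mu)=0$ for every regular $\mu$ by Lemma A.1, and Lemma A.2 applies. ∎

## Appendix B. Proofs of Theorem 4.2 and Corollary 4.3

*Proof of Theorem 4.2.* By Lemma A.2, some regular $\mu$ has $h(\mu)\ne0$. Take the problem from Lemma A.1. Its updates $G_m$ are uniformly bounded, and their mean $\bar G(\theta)$ is continuous, with $\bar G(0)\ne0$.

Choose $\phi\in C_c^\infty(\mathbb R^d)$ with $\nabla\phi(0)\cdot\bar G(0)=1$. By continuity, boundedness and (6), there is $C>0$ such that
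$$\nabla\phi(\theta)\cdot\bar G(\theta)\ge\tfrac12-C\,(L(\theta)-L(0))\qquad\text{for all }\theta.$$
Let $\delta_m=\nabla\phi(\theta_m)\cdot(G_m-\bar G(\theta_m))$, a bounded martingale difference, and let $t_M=\sum_{m\le M}\eta_m$. Summing the Taylor expansions of $\phi(\theta_{m+1})-\phi(\theta_m)$ gives
$$\frac{t_M}2-C\sum_{m\le M}\eta_m(L(\theta_m)-L(0))\le2\|\phi\|_\infty+C'\sum_{m\le M}\eta_m^2-\sum_{m\le M}\eta_m\delta_m.$$
Divide by $t_M$. The first two terms on the right tend to zero. Since $\sum\eta_m^2/t_m^2<\infty$, the third tends to zero almost surely, by martingale convergence and Kronecker's lemma. This proves the theorem with $c=1/(2C)$.

For a continuum example, realize $\mu$ by step functions $(e,o)$ on $\mathbb R/\mathbb Z$ and mollify them. Subtract from $e$ the linear function of $o$ that restores $\operatorname{Cov}(e,o)=0$. Its coefficients tend to zero with the mollification width, so the mean of $G$ stays nonzero for small widths. Take $H=-\gamma\,d^2/dx^2+e$ and $\psi_\theta=1+t\cdot o$. The Poincaré inequality gives (6) as in Lemma A.1, and the rest of the argument is unchanged. ∎

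*Proof of Corollary 4.3.* (i) We have $\alpha\wedge\beta=\alpha\wedge(\beta-\beta_0\alpha/\alpha_0)$. The second vector equals $(0,\nabla L/2)$ in Problem 2.1, and $(0,-\sqrt{\alpha_0}\,\nabla L)$ in Problem 3.1. Now use (8). In Problem 2.1, the matrix is
$$Px=\tbinom n2(\mathbb EB)\big(\alpha\wedge(0,x)\big).$$

(ii) At a stationary point, $\mathbb E\Delta=0$ and
$$\mathbb E[\Delta(z_1,z_2)\mid z_1]=(e_1-\mathbb Ee)\;\alpha\wedge(0,o_1-\mathbb Eo).$$
Only the $n-1$ pairs containing the index $1$ contribute to $\mathbb E[G\mid z_1]$, so $\mathbb E[G\mid z_1]=P\xi_1/n$. Jensen's inequality gives the second bound. If $G$ is square-integrable, the $n$ variables $\mathbb E[G\mid z_i]$ are its projections onto mutually orthogonal subspaces. This gives the first bound, which is trivial otherwise.

(iii) Suppose $G$ is consistent. Let $\mu\in\mathcal M$ be a probability measure, and set $g=\operatorname{Cov}_\mu(e,o)$. For $t>1$, the measure
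$$\mu_t=(1-t^{-2})\mu+t^{-2}\delta_{z_t},\qquad z_t=(1,\ \mathbb E_\mu e+t,\ \mathbb E_\mu o-tg)$$
has $\operatorname{Cov}(e,o)=0$, so $h(\mu_t)=0$ by (8). Batches with $j$ copies of $z_t$ have probability $O(t^{-2j})$. The growth assumption therefore gives $h(\mu)=\lim h(\mu_t)=0$. By homogeneity and polynomiality, $h=0$ on $\mathcal M$. Thus $G=0$, a contradiction.

(iv) This rule is $\frac n{n-1}\nabla_\theta\big(-\langle\varphi,\psi_\theta\rangle_n/\|\psi_\theta\|_n\big)$, where the subscript denotes batch averages. Its norm is at most $4\|v\|_n\|w\|_n/\|u\|_n$.

Given a positive $\mu\in\mathcal M$ with $\beta_0>0$, choose $x$ so that $\alpha+(1,x)$ is parallel to $\beta$. If the rule were consistent, $h$ would vanish at $\mu+t^{-2}\delta_{(t,0,tx)}$. The rule is bounded on these batches uniformly in $t$, so $h(\mu)=0$. Polynomiality again gives $G=0$, which is false. ∎

## Appendix C. Proof of Theorem 4.6

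We first prove the two lemmas. Put $\hat y_i=A^{-1/2}y_i$ and
$$T_i=\Big(\frac1{k-1}\sum_{j\ne i}\hat y_j\hat y_j^T+\lambda A^{-1}\Big)^{-1}.$$
The matrix $T$ of Condition 4.5 omits both of the first two pairs, so $0\prec T_1,T_2\preceq T$.

*Proof of Lemma 4.4.* Let $\Lambda=(k-1)\lambda$. We have $(Y^TY+\Lambda I)^{-1}y_i=Y^TW\mathbf e_i$ and $y_i^TY^TW\mathbf e_i=1-\Lambda W_{ii}$. The Sherman–Morrison formula gives
$$(Y^TY-y_iy_i^T+\Lambda I)^{-1}y_i=\frac{Y^TW\mathbf e_i}{\Lambda W_{ii}}.$$
Substituting in (5) proves the formula.

By independence, $\mathbb EG=A^{-1/2}(\mathbb ET_1)A^{-1/2}\nabla L$. Since $\mathbb ET_1^{-1}=I$ and $T_1\succeq2I-T_1^{-1}$, we have $\mathbb ET_1\succeq I$. This proves the bound on $P$, and also shows that $\tau\ge1$. ∎

*Proof of Lemma 4.7.* We use the matrix Chernoff inequality [25]. For independent $d\times d$ matrices $0\preceq Z_j\preceq bI$, with $a=\lambda_{\min}(\sum\mathbb EZ_j)$, it states that
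$$\mathbb P\big(\lambda_{\min}(\textstyle\sum Z_j)\le a/2\big)\le d\,e^{-a/(8b)}.$$
Apply it to the $l=k-2\ge12$ matrices $Z_j=\hat y_j\hat y_j^T\mathbf 1_{|\hat y_j|^2\le D}+\lambda A^{-1}$, $j\ge3$. Here $b=D+1$, $a\ge3l/4$, and $T^{-1}\succeq\sum Z_j/(l+1)$.

Outside an event of probability at most $1/(3\kappa^3)$, we get $\|T\|\le\frac83\cdot\frac{13}{12}$. Always $\|T\|\le\kappa$. Hence $\mathbb E\|T\|^3\le(26/9)^3+1/3<27$.

For the last claim, let $|x|=1$. Hölder's and Markov's inequalities give
$$\mathbb E[(x\cdot\hat y)^2\mathbf 1_{|\hat y|^2>D}]\le C_q^2\big(\operatorname{tr}(SA^{-1})/D\big)^{1-2/q}=\tfrac14.\qquad∎$$

The terms of (5) are dependent. The next lemma shows that they still average like independent terms.

**Lemma C.1.** *Let $\xi_i$ be one fixed centered function of the $i$th pair of records, and let $V=\frac1k\sum_iT_i\xi_i$. For $1\le p\le2$,*
$$\mathbb E|V|^p\le2\tau^{2p-1}k^{1-p}\,\mathbb E|\xi_1|^p.$$

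*Proof.* Since $T_i$ is independent of $\xi_i$, we have $\mathbb E|V|\le\tau\mathbb E|\xi_1|$.

Now let $\xi_1$ be square-integrable. Write $T_1=T-D_2$ and $T_2=T-D_1$, where
$$D_j=\frac{T\hat y_j\hat y_j^TT}{k-1+\hat y_j^TT\hat y_j},\qquad 0\preceq D_j\preceq T.$$
Integrating over the second pair shows that $\mathbb E\langle T\xi_1,T_2\xi_2\rangle=0$. Integrating over the first shows that $\mathbb E\langle D_2\xi_1,T\xi_2\rangle=0$. By Cauchy–Schwarz and symmetry,
$$\mathbb E\langle T_1\xi_1,T_2\xi_2\rangle=\mathbb E\langle D_2\xi_1,D_1\xi_2\rangle\le\mathbb E|D_2\xi_1|^2.$$
Moreover,
$$|D_2\xi_1|^2\le\|T\|\,\langle\xi_1,D_2\xi_1\rangle\le\frac{\|T\|\,|\hat y_2^TT\xi_1|^2}{k-1}.$$
The variables $T,\hat y_2,\xi_1$ are independent, and $\mathbb E\hat y_2\hat y_2^T\preceq I$. Each of the $k(k-1)$ cross terms is therefore at most $\tau^3\mathbb E|\xi_1|^2/(k-1)$. Each of the $k$ diagonal terms is at most $\tau^2\mathbb E|\xi_1|^2$. Hence $\mathbb E|V|^2\le2\tau^3k^{-1}\mathbb E|\xi_1|^2$.

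The linear map $\xi\mapsto\frac1k\sum_iT_i(\xi_i-\mathbb E\xi_i)$ thus has norm at most $2\tau$ on $L^1$ and at most $(2\tau^3/k)^{1/2}$ on $L^2$. Both bounds also hold for $\mathbb C^d$-valued functions. By the Riesz–Thorin theorem for Hilbert-valued functions [24], the $p$th power of its $L^p$ norm is at most $(2\tau)^{2-p}(2\tau^3/k)^{p-1}$. ∎

*Proof of Theorem 4.6.* Fix $\theta$, and put $g=A^{-1/2}\nabla L$ and $\xi_i=2r_i\hat y_i-g$. Then
$$A^{1/2}G=V_0+V,\qquad V_0=\frac1k\sum_iT_ig.$$
We have $\mathbb E|V_0|^2\le\tau^2|g|^2$, and Lemma 4.4 gives $\nabla L\cdot\mathbb EG\ge|g|^2$.

Taking $x=-A^{-1}\nabla L/\Gamma$ in the smoothness bound shows that $|g|^2\le2\Gamma R$. Let $b=\sqrt{R/\Gamma}$. Using smoothness for $|x|_\theta\le b$, and the value bound otherwise, we obtain
$$L(\theta+x)-L(\theta)-\nabla L\cdot x\le3\Gamma\min(|x|_\theta^2,\,b|x|_\theta).$$
For $s,t\ge0$ we have $\min((s+t)^2,b(s+t))\le4s^2+4b^{2-p}t^p$. Therefore
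$$\mathbb EL(\theta-\eta G)\le L(\theta)-\eta|g|^2+12\Gamma\tau^2\eta^2|g|^2+12\Gamma b^{2-p}\eta^p\,\mathbb E|V|^p.$$
The step size condition bounds the third term by $\eta|g|^2/2$. Lemma C.1 bounds the last term by $24\Gamma^{p/2}R^{1-p/2}\tau^{2p-1}\sigma^pk^{1-p}\eta^p$. Apply this conditionally at each $\theta_m$, sum over $m$, and use the value bound. ∎

## Appendix D. Proof of Theorem 4.9

Write $x=(\mathsf S,\mathsf H)$ for a pair of symmetric matrices, and $\dot x$ for a tangent vector. Let $\mathcal U$ be the set of pairs with $\mathsf S\succ0$ and energies in $U$. It is open. It is also connected, being the image of $GL^+(K)\times U$ under $(g,E)\mapsto(g^Tg,\,g^T\operatorname{diag}(E)g)$.

Let $\ell_x\ne0$ be the differential of $f(E(x))$. Then $\partial_aL=\ell_x(\partial_ax)$. By symmetry of $H$,
$$\partial_a\mathsf S=\mathbb E[\partial_a\Psi\,\Psi^T+\Psi\,\partial_a\Psi^T],\qquad\partial_a\mathsf H=\mathbb E[\partial_a\Psi\,(H\Psi)^T+H\Psi\,\partial_a\Psi^T].\tag{9}$$
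Thus every coordinate of $(x,\partial_ax)$ is the mean of a function of one record.

We use one standard fact. *If a nonzero polynomial vanishes on a nonempty open part of a connected real-analytic hypersurface, then it vanishes on the whole hypersurface. The polynomials vanishing there are the multiples of a single irreducible polynomial.* Indeed, the identity theorem gives the first claim and shows that the vanishing ideal is prime. Its zero set has codimension one, so the ideal has height one and is principal.

**Lemma D.1.** *If $Q$ has properties 2 and 3 of Section 4.3, then*
$$\omega_Q(x,\dot x)=(\det\mathsf S)^\nu\sum_jQ_j(E)\,\dot E_j$$
*is a homogeneous polynomial of degree $K\nu$ in $(x,\dot x)$.*

*Proof.* The polynomial $Q_1$ is symmetric in $E_2,\dots,E_K$. The power sums of these variables are the full power sums minus powers of $E_1$. Hence $Q_j(E)=q(E_j)$, where $q$ is a univariate polynomial whose coefficients are polynomials in the full power sums. With $N=\mathsf S^{-1}\mathsf H$, these power sums are $\operatorname{tr}N^r$, and
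$$\sum_jQ_j\dot E_j=\operatorname{tr}[q(N)\dot N].$$
So $\omega_Q$ is a polynomial divided by a power of the irreducible polynomial $\det\mathsf S$.

Let $x$, with $\mathsf S\succ0$ and distinct energies, approach a pair in which $\mathsf S$ has rank $K-1$ and $\mathsf H\succ0$. The numbers $1/E_j$ are the eigenvalues of $\mathsf H^{-1/2}\mathsf S\mathsf H^{-1/2}$, so they are Lipschitz in $x$. It follows that $E_K$ is comparable to $1/\det\mathsf S$, while the other energies stay bounded. For bounded $\dot x$, we have $\dot E_K=O(E_K^2)$ and $\dot E_j=O(1)$ for $j<K$.

Property 3 now shows that $\omega_Q$ stays bounded. If its reduced denominator were nonconstant, its numerator would vanish on an open part of the smooth locus of $\{\det\mathsf S=0\}$. The numerator would then be divisible by $\det\mathsf S$, a contradiction. Finally, the degree is $K\nu$ because $E$ and $\dot E$ are unchanged by a common scaling of $(x,\dot x)$. ∎

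**Lemma D.2.** *Let $\mathbf y_0=(x,\dot x_1,\dots,\dot x_d)$ with $x\in\mathcal U$. For $\mathbf y$ near $\mathbf y_0$, there are finite problems with $(x,\partial_1x,\dots,\partial_dx)=\mathbf y$ whose record law is affine in $\mathbf y$. On this family, the mean of any rule with batch size $n$ is a polynomial in $\mathbf y$ of degree at most $n$.*

*Proof.* Write a record as $(a,b,\dot a_1,\dots,\dot a_d)$, with each entry in $\mathbb R^K$. Consider the distinct entries of $aa^T$, $ab^T$, $\dot a_ia^T+a\dot a_i^T$ and $\dot a_ib^T+b\dot a_i^T$. Together with the constant $1$, these functions are linearly independent. By (9), $\mathbf y$ prescribes their means.

The means prescribed by $\mathbf y_0$ are attained by a nondegenerate Gaussian: choose the off-diagonal covariance blocks as required, and take the diagonal blocks of $b$ and $\dot a_i$ large. This moment vector is interior to the convex set of moment vectors of finitely supported laws. Otherwise, a separating hyperplane would give a nonzero nonnegative polynomial with nonpositive Gaussian mean.

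Choose a simplex around the moment vector inside this convex set, and a finitely supported law for each vertex. Mixing these laws with barycentric weights gives an affine family $\mu_{\mathbf y}$.

To realize $\mu_{\mathbf y}$, take $\rho=\mu_{\mathbf y}$ and $\Psi_\theta=a+\sum_i\theta_i\dot a_i$, at $\theta=0$. View $a$ and $b$ as maps $\mathbb R^K\to L^2(\rho)$. The operator
$$H=b\,\mathsf S^{-1}a^*+a\,\mathsf S^{-1}b^*-a\,\mathsf S^{-1}\mathsf H\mathsf S^{-1}a^*$$
is symmetric and satisfies $Ha=b$. ∎

Let $\Sigma=\{(x,\dot x):x\in\mathcal U,\ \ell_x(\dot x)=0\}$. This is a connected analytic hypersurface.

**Lemma D.3.** *Suppose a faithful rule with batch size $n$ exists. Then the polynomials vanishing on $\Sigma$ are the multiples of one polynomial $\omega\neq0$, with the following properties.*

*(i) Over $\mathcal U$, the zero set of $\omega$ is exactly $\Sigma$.*

*(ii) The degree of $\omega$ is $K\nu\le n$ for an integer $\nu\ge2$.*

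*(iii) Permuting the $K$ states leaves $\omega$ unchanged.*

*(iv) If $\omega$ is linear in $\dot x$, then $\nu\ge\nu(f)$.*

*Proof.* Apply Lemma D.2 near $(x_0,0,\dots,0)$, keeping $\dot x_2=\dots=\dot x_d=0$. Locally, the mean of the rule is a polynomial map in $(x,\dot x_1)$ that vanishes exactly on $\Sigma$. The standard fact gives $\omega$. It divides each component of this map, so $\deg\omega\le n$.

An invertible linear map that preserves $\Sigma$ multiplies $\omega$ by a constant. In particular, $\omega$ is homogeneous in $\dot x$. Near $(x_0,0)$, every zero of $\omega$ is a zero of the mean, and so lies in $\Sigma$. Since $x_0\in\mathcal U$ is arbitrary, homogeneity gives (i).

A gauge matrix $g\in GL(K)$ acts on all four matrices by $X\mapsto g^TXg$ and preserves $\Sigma$. It multiplies $\omega$ by a factor $\chi(g)$, which is polynomial and multiplicative in $g$. On diagonal matrices, $\chi$ is therefore a monomial. Its exponents are all equal, because $\chi$ is invariant under conjugation.

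Restrict $\omega$ to diagonal matrices, with entries grouped in blocks $(s_j,h_j,\dot s_j,\dot h_j)$. The restriction is nonzero by (i). The matrix $\operatorname{diag}(t_1,\dots,t_K)$ multiplies block $j$ by $t_j^2$. Hence the restriction is homogeneous of one common degree $\nu$ in each block, and
$$\chi(\operatorname{diag}t)=\prod_jt_j^{2\nu}.$$
Taking $g=tI$ shows that $\deg\omega=K\nu$. A transposition is conjugate to $\operatorname{diag}(-1,1,\dots,1)$, so its factor is $1$. This proves (iii).

The shifts $\dot x\mapsto\dot x+t(Z^Tx+xZ)$ also preserve $\Sigma$, for every matrix $Z$. Their factor is a polynomial in $t$ that turns sums into products, so it equals $1$. Thus the restriction is unchanged by adding a multiple of $(s_j,h_j)$ to $(\dot s_j,\dot h_j)$. If $\nu\le1$, this forces it to be independent of $\dot x$, contradicting (i). This proves (ii).

For (iv), part (i) gives $\omega(x,\cdot)=c(x)\ell_x$, with $c$ continuous and nowhere zero. We may take $c>0$. On diagonal matrices with $(h_j/s_j)_j\in U$ and $s_j>0$,
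$$\ell_x(\dot x)=\sum_j\partial_jf\;\frac{s_j\dot h_j-h_j\dot s_j}{s_j^2}.$$
Write the restriction of $\omega$ as $\sum_j(C_j\dot h_j+C'_j\dot s_j)$. Then $C_jh_j+C'_js_j=0$, so $s_j$ divides $C_j$. The polynomial $C_j$ has degree $\nu-1$ in $(s_j,h_j)$ and degree $\nu$ in every other pair. Consequently $Q_j(E)=C_j|_{s=1,\,h=E}$ has property 3. Property 1 follows from $c>0$, and property 2 from (iii). ∎

*Proof of Theorem 4.9.* (a) Choose $Q$ attaining $\nu(f)$, and expand $\omega_Q(x,\partial_ax)$ into monomials using Lemma D.1. Estimate the $K\nu(f)$ factors of each monomial from distinct records. The resulting rule has mean $(\omega_Q(x,\partial_ax))_a$, which is a positive multiple of $\nabla L$.

Conversely, given a faithful rule, $\omega$ divides $\omega_Q$, which is linear in $\dot x$. By Lemma D.3(i), $\omega$ depends on $\dot x$, so it is also linear. Parts (ii) and (iv) of that lemma give $n\ge K\nu(f)$.

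(b) Suppose a directionally unbiased rule exists. In Lemma D.2, fix $\dot x_2$ with $\ell_{x_0}(\dot x_2)\ne0$, set the remaining derivatives to zero, and vary $(x,\dot x_1)$ near $(x_0,0)$. The first two components of the mean satisfy
$$\bar G_1=\bar G_2\,\frac{\ell_x(\dot x_1)}{\ell_x(\dot x_2)},\qquad\bar G_2\ne0.$$
The part of the polynomial $\bar G_1$ that is linear in $\dot x_1$ is therefore nonzero and vanishes on $\Sigma$. Hence $\omega$ is linear in $\dot x$, and Lemma D.3(iv) gives $\nu(f)<\infty$.

(c) This is Lemma D.3(ii).

(d) Suppose a faithful rule exists. Restrict $\omega$ to $\mathsf S=I$, $\dot{\mathsf S}=0$, $\mathsf H=\operatorname{diag}E$ and $\dot{\mathsf H}=\operatorname{diag}\dot E$. It vanishes when $c\cdot\dot E=0$ and $E\in U$, and hence when $c\cdot\dot E=0$ for every $E$. By Lemma D.3(iii), it also vanishes when $(\Pi c)\cdot\dot E=0$, for every permutation $\Pi$. By Lemma D.3(i), each $\Pi c$ is then parallel to $c$. Since the weights are nonnegative, they must all be equal, a contradiction. ∎
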